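# Black-box Preconditioning and Many Right-hand Sides: the Optimal Cost for Every Simple Positive Definite Spectrum, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A low-rank preconditioner pays for itself when its construction is shared by several solves. We determine how large this saving can be for a prescribed spectrum, counting matrix-vector products in exact arithmetic. Let $A$ be real symmetric positive definite (SPD) of order $n$, with condition number $\kappa$ and with relative gaps at least $\gamma\in(0,1]$ between its eigenvalues. Put $\chi=2n\kappa/\gamma$. For $\varepsilon\le\chi^{-8}$, solving $r$ systems to accuracy $\varepsilon$ costs as much as the conjugate gradient (CG) method needs, in the worst case, to solve one system to accuracy $\varepsilon^r$. This holds up to factors $O(\log n)$ and an additive $r$. The lower bound covers all adaptive randomized algorithms that must succeed on every matrix with the given eigenvalues. The upper bound is attained by block CG with additional random columns. The same CG convergence curve determines, up to factors $\log n$ and $\log\chi$, the best trade-off between the setup cost and the iteration cost of a black-box preconditioner. A polynomial combined with a randomized low-rank correction attains this trade-off. For repeated eigenvalues, the methods remain near-optimal among algorithms that tolerate a small perturbation of the spectrum.

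**Keywords:** randomized low-rank preconditioner; multiple right-hand sides; block conjugate gradient; superlinear convergence; matrix-vector complexity

## 1 Introduction

Many computations require the solution of several systems

$$Ax_j=b_j,\qquad j=1,\dots,r, \tag{1}$$

with one SPD matrix $A\in\mathbb R^{n\times n}$ that is available only through products with vectors. Let $\Lambda=(\lambda_1,\dots,\lambda_n)$ be its spectrum. On a single system, $m$ steps of CG [2] reduce the energy-norm error at least by the factor

$$\mathcal E_m(\Lambda)=\min\Big\{\max_i|p(\lambda_i)|:\ \deg p\le m,\ p(0)=1\Big\}, \tag{2}$$

and this factor is attained for some right-hand side [3]. We write $N(\Lambda,\varepsilon)$ for the least $m$ with $\mathcal E_m(\Lambda)\le\varepsilon$. Convergence often accelerates as CG resolves outlying eigenvalues [4, 5].

Low-rank preconditioners remove such eigenvalues in advance. The Nyström preconditioner [6] treats the largest ones, and Chebyshev filters reach the smallest ones [7]. Dong, Jiang, Ng, Ciaramella and Yin [1] combine filtering with random sketching to treat both ends of the spectrum. They observe that the setup may outweigh the saving in one solve but can be spread over many, and they leave the adaptive choice of ranks and filter intervals open. Behind these choices lies a basic question. For a given spectrum, what is the least setup that buys a given cost per solve, and does any method do substantially better than a polynomial with a low-rank correction?

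Block Krylov methods provide upper bounds. The classical analysis of block CG removes about one extreme eigenvalue per column [8]. Chen, Huber, Lin and Zaid [9] show that block CG with random extra columns matches Nyström preconditioning in the number of passes over $A$. Narrow blocks can also capture many dominant eigenvalues, at a price logarithmic in the eigenvalue gaps [9–11]. These results describe the spectrum through an effective condition number or a dominant subspace.

Lower bounds against randomized algorithms are known for one system and for the worst matrix in a class. The class may be defined by a condition number [12, 14, 15], by a number of large outliers [14], or by a set containing the eigenvalues [16]. The dimension and the multiplicities are chosen to make the problem hard. The sharpest of these bounds use the block Krylov simulation of [13], which requires a dimension at least quadratic in the number of products. They do not give the cost of (1) for a prescribed list of eigenvalues.

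This paper answers the question, up to logarithmic factors, in terms of the single curve (2). Suppose that consecutive eigenvalues have ratio at least $1+\gamma$, and let $\chi=2n\kappa/\gamma$. For $\varepsilon\le\chi^{-8}$, the least number $q$ of products needed to solve (1) satisfies

$$\frac{N(\Lambda,\varepsilon^r)}{C\log n}\ \le\ q+r\ \le\ C\big(N(\Lambda,\varepsilon^r)+r\big)\log n \tag{3}$$

(Theorem 10). Thus $r$ right-hand sides cost as much as $r$ times as many digits. Reuse of information saves, up to these factors, exactly what superlinear convergence saves in one long CG run.

For preconditioners, consider the first step at which plain CG has gained on average one bit per $t$ steps. Up to factors $\log n$ and $\log\chi$ in the two costs, and an additive $t$, this step number is the least setup after which every system can be solved at one bit per $t$ products (Theorem 11). The lower bounds in both results hold even if the algorithm is told $\Lambda$.

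The upper bound extracts an approximate $r$th root of a CG polynomial, using Forster's isotropic position [17], and cancels the unresolved eigenvalues with random columns. The lower bound turns an arbitrary algorithm into a family of polynomials. It is in the spirit of the polynomial method in query complexity [18], which was applied to matrix-vector products over finite fields in [19].

Section 2 fixes the notation and the cost model. Section 3 constructs and analyzes the preconditioner, and Section 4 proves the lower bound. Section 5 combines them, and Section 6 concludes.

## 2 Preliminaries and notation

### 2.1 Spectral notation and cost model

We assume $n\ge2$ and order the eigenvalues as $0<\lambda_1\le\dots\le\lambda_n$, with $\kappa(\Lambda)=\lambda_n/\lambda_1$. The symbol $\|\cdot\|_A$ denotes the energy norm and its operator norm, $\mathcal P_m$ is the space of real polynomials of degree at most $m$, and

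$$\mathcal K_t(A,B)=\operatorname{range}[B,AB,\dots,A^{t-1}B].$$

The letter $C$ denotes absolute constants. We often use $\mathcal E_m\le1$, $\mathcal E_n=0$ and $\mathcal E_{m+m'}\le\mathcal E_m\mathcal E_{m'}$.

An algorithm receives $\Lambda$ and the right-hand sides. It may use randomness and arbitrary Borel measurable computations, and it may choose each vector to be multiplied by $A$ adaptively. It *solves $r$ systems on $\Lambda$ to accuracy $\varepsilon$ with probability $\alpha$* if, for every real symmetric $A$ with spectrum $\Lambda$ and all $b_1,\dots,b_r$, its outputs satisfy

$$\|\hat x_j-x_j\|_A\le\varepsilon\|x_j\|_A,\qquad j=1,\dots,r,$$

with probability at least $\alpha$. If a base preconditioner such as Jacobi scaling is used, as in [1], then $A$ denotes the scaled operator.

The quantity (2) ignores multiplicities, whereas block methods do not. For $\gamma\in(0,1]$ we therefore define the *separated spectrum* $\Lambda_\gamma=(\tilde\lambda_i)$ by

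$$\tilde\lambda_1=\lambda_1,\qquad \tilde\lambda_{i+1}/\tilde\lambda_i=\max\{\lambda_{i+1}/\lambda_i,\ 1+\gamma\}.$$

If all consecutive ratios are already at least $1+\gamma$, then $\Lambda_\gamma=\Lambda$. In general $\lambda_i\le\tilde\lambda_i\le(1+\gamma)^n\lambda_i$, and for $i\ne j$,

$$\max\{|1-\lambda_j/\lambda_i|,\ \gamma/2\}\le|1-\tilde\lambda_j/\tilde\lambda_i|. \tag{4}$$

We put $\chi=2n\kappa(\Lambda_\gamma)/\gamma$ and $L=\log_2\chi$.

### 2.2 Two standard estimates

The first estimate allows us to place the zeros of a CG polynomial at eigenvalues.

**Lemma 1** *Let $\Lambda$ be simple and $1\le m<n$. There is a set $S$ of $m$ indices such that $\prod_{i\in S}|1-\lambda_j/\lambda_i|\le n\,\mathcal E_m(\Lambda)$ for all $j$.*

*Proof* Choose $m+1$ eigenvalues that maximize the modulus of the Vandermonde determinant. Their Lagrange polynomials $\ell_i$ are bounded by one on $\Lambda$. Interpolating the minimizer in (2) gives $1\le\mathcal E_m\sum_i|\ell_i(0)|$. Hence $|\ell_i(0)|\ge1/(n\mathcal E_m)$ for some $i$, and $\ell_i/\ell_i(0)$ is the required product. □

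The second is a form of the Ahlswede–Winter bound [20].

**Lemma 2** *Let $X_1,\dots,X_s$ be independent positive semidefinite matrices of order at most $n$, with $\mathbb EX_a=I$ and $\mathbb EX_a^2\preceq vI$. Then*

$$\mathbb P\Big\{\lambda_{\min}\Big(\sum_aX_a\Big)\le s/2\Big\}\le ne^{-s/(8v)}.$$

*Proof* For $\theta>0$ we have $e^{-\theta X_a}\preceq I-\theta X_a+\theta^2X_a^2/2$. The Golden–Thompson inequality then gives $\mathbb E\operatorname{tr}e^{-\theta\sum X_a}\le ne^{s(-\theta+\theta^2v/2)}$. Apply Markov's inequality with $\theta=1/(2v)$. □

## 3 Randomized low-rank correction for an arbitrary spectrum

### 3.1 Construction of the preconditioner

Algorithm 1 is a balancing two-level preconditioner [21]. Its first level is a polynomial, and its coarse space is a random block Krylov space. No eigenvectors are extracted.

**Algorithm 1** Polynomial preconditioner with randomized low-rank correction

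**Require:** SPD matrix $A$, integers $r,t\ge1$, failure probability $\delta\in(0,1)$, polynomial $h\in\mathcal P_{t-1}$ with $h(0)=1$.
**Ensure:** Symmetric operator $M^{-1}$.

1. Set $s=\lceil8(r+2)\log(2n/\delta)\rceil$ and draw a standard Gaussian $\Omega\in\mathbb R^{n\times s}$.
2. Compute an orthonormal basis $W$ of $\mathcal K_t(A,\Omega)$, and store $AW$.
3. Set $C_0=W(W^\top AW)^{-1}W^\top$ and write $h(x)^2=1-xg(x)$.
4. Return $M^{-1}=C_0+(I-C_0A)\,g(A)\,(I-AC_0)$.

The setup uses at most $st$ products. One preconditioned iteration uses at most $2t$. The matrix $\Pi=C_0A$ is the $A$-orthogonal projector onto $\mathcal K_t(A,\Omega)$, and

$$I-M^{-1}A=(I-\Pi)\,h(A)^2\,(I-\Pi). \tag{5}$$

Therefore the eigenvalues of $M^{-1}A$ lie in $[1-\|(I-\Pi)h(A)\|_A^2,\ 1]$.

### 3.2 Error bounds

Given $rt$ nodes, we first construct an inner product on $\mathcal P_{t-1}$ in which all polynomials of bounded norm are controlled by the $r$th root of the node polynomial. The first assertion below is a case of Forster's theorem [17].

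**Lemma 3** *Let $\xi_1,\dots,\xi_{rt}$ be distinct positive numbers. There are weights $w_i>0$ such that the reproducing kernel $k$ of $\mathcal P_{t-1}$, for the inner product $\sum_iw_iu(\xi_i)v(\xi_i)$, satisfies $w_ik(\xi_i,\xi_i)=1/r$ for all $i$. Moreover, for each real $y$ that is not a node, there are $\tau_i\in[0,1/r]$ with $\sum_i\tau_i=t-1$ and*

$$\frac{k(y,y)}{k(0,0)}\le\prod_i|1-y/\xi_i|^{2\tau_i}. \tag{6}$$

*Proof* For $r=1$ any weights satisfy the first assertion. For $r\ge2$, write $w_i=e^{a_i}$ and let $D$ be the Gram determinant of $1,x,\dots,x^{t-1}$. By the Cauchy–Binet formula,

$$D=\sum_{|I|=t}V_I^2\exp\sum_{i\in I}a_i,$$

where the Vandermonde determinants $V_I$ are nonzero. On the hyperplane $\sum a_i=0$, the sum of the $t$ largest coordinates tends to infinity with $\|a\|_2$. Hence $\log D$ has a minimizer there. At the minimizer, the derivatives $\partial_{a_i}\log D=w_ik(\xi_i,\xi_i)$ are all equal. They sum to $t$, so each equals $1/r$.

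Let $D(y)$ be the Gram determinant of $(x-y)x^l$, $0\le l\le t-2$. Since $1/k(y,y)$ is the squared distance from $1$ to the span of these polynomials, $k(y,y)=D(y)/D$.

Let the columns of $Q$ be an orthonormal basis of

$$\{(\sqrt{w_i}\,u(\xi_i))_i:\ u\in\mathcal P_{t-1},\ u(y)=0\},$$

and let $\tau_i$ be the squared norm of the $i$th row of $Q$. These numbers sum to $t-1$. They are at most the corresponding numbers for the whole space, which equal $1/r$.

With $B=\operatorname{diag}\big(\xi_i^2/(\xi_i-y)^2\big)$ we have $D(0)/D(y)=\det(Q^\top BQ)$. Jensen's inequality in an eigenbasis of $Q^\top BQ$ gives

$$\log\det(Q^\top BQ)\ge\operatorname{tr}\big(Q^\top(\log B)Q\big)=\sum_i\tau_i\log B_{ii}.$$

This is (6). □

The next theorem holds for every spectrum, including spectra with repeated eigenvalues.

**Theorem 4** *Let $A$ have spectrum $\Lambda$, and let $\gamma\in(0,1]$. There is $h\in\mathcal P_{t-1}$ with $h(0)=1$, depending only on $\Lambda,\gamma,r,t$, such that Algorithm 1 satisfies, with probability at least $1-\delta$,*

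$$\|(I-\Pi)h(A)\|_A\le\frac6\gamma\sqrt{\frac{n\kappa(\Lambda)}{\delta}}\ \big(n\,\mathcal E_{rt}(\Lambda_\gamma)\big)^{1/r}. \tag{7}$$

*Proof* By rotational invariance, we may take $A$ diagonal. Let $z_i^\top$ be the rows of $\Omega$. We first assume that $\Lambda$ is simple.

If $rt<n$, obtain $S$ by applying Lemma 1 to $\Lambda_\gamma$ with $m=rt$, and apply Lemma 3 to the nodes $\lambda_i$, $i\in S$. If $rt\ge n$, let $S$ contain all indices, and add $rt-n$ further distinct nodes larger than $\tilde\lambda_n$. Write $k_{ij}=k(\lambda_i,\lambda_j)$, let $\|\cdot\|$ be the norm of Lemma 3, and put

$$h=k(\cdot,0)/k(0,0),\qquad \|h\|=k(0,0)^{-1/2}.$$

Let $j\notin S$. The nonnegative numbers $1/r-\tau_i$ sum to one, so (6), (4) and Lemma 1 give

$$\|h\|\sqrt{k_{jj}}\le\prod_{i\in S}|1-\tilde\lambda_j/\tilde\lambda_i|^{\tau_i}\le\beta:=\frac2\gamma\big(n\,\mathcal E_{rt}(\Lambda_\gamma)\big)^{1/r}. \tag{8}$$

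We next interpolate on $S$. For $u=(u_1,\dots,u_s)\in\mathcal P_{t-1}^s$, define

$$(Tu)_i=z_i^\top u(\lambda_i)/\sqrt{k_{ii}},\qquad i\in S.$$

Then $TT^*=\sum_{a=1}^sX_a$ with $X_a=D_aKD_a$. Here $D_a=\operatorname{diag}(\Omega_{ia})_{i\in S}$ and $K_{ij}=k_{ij}/\sqrt{k_{ii}k_{jj}}$.

By Lemma 3, $K$ is a principal submatrix of $r$ times an orthogonal projector, and it has unit diagonal. Hence $\sum_lK_{il}^2\le r$. It follows that $\mathbb EX_a=I$, and that $\mathbb EX_a^2$ is diagonal with entries $\sum_lK_{il}^2+2\le r+2$. By Lemma 2 and Markov's inequality, with probability at least $1-\delta$,

$$TT^*\succeq(s/2)I,\qquad\|\Omega\|_F^2\le2ns/\delta. \tag{9}$$

Assume (9), and fix $x\in\mathbb R^n$. Since $|h(\lambda_i)|\le\|h\|\sqrt{k_{ii}}$, there is $u\in\mathcal P_{t-1}^s$ with

$$z_i^\top u(\lambda_i)=h(\lambda_i)x_i\quad(i\in S),\qquad\|u\|\le\sqrt{2/s}\,\|h\|\,\|x\|_2 .$$

The vector $v=\sum_au_a(A)\Omega e_a$ belongs to $\mathcal K_t(A,\Omega)$, and $h(A)x-v$ vanishes on $S$. By (8), its entry $j\notin S$ has modulus at most $\beta\big(|x_j|+\sqrt{2/s}\,\|z_j\|_2\|x\|_2\big)$. Therefore

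$$\|h(A)x-v\|_2\le3\beta\sqrt{n/\delta}\ \|x\|_2 . \tag{10}$$

Passing to the energy norm costs a factor $\sqrt{\kappa(\Lambda)}$. Since $\Pi h(A)x$ is the best approximation to $h(A)x$ from $\mathcal K_t(A,\Omega)$ in that norm, (7) follows.

For general $\Lambda$, apply this argument to the simple spectra $\Lambda_{\gamma/\nu}$, $\nu=1,2,\dots$. They converge to $\Lambda$, and all have the same separated spectrum $\Lambda_\gamma$. By (6), the ratio $k(y,y)/k(0,0)$ is bounded on $[-1,0]$ uniformly in $\nu$. Hence the coefficients of $h$ and $u$ stay bounded.

Pass to a subsequence along which $h$ converges. With probability at least $1-\delta$, (9) holds for infinitely many members of this subsequence. For each $x$, a further subsequence makes $u$ converge, and (10) passes to the limit. □

Thus $O(r\log n)$ columns and depth $t$ give the $r$th root of what CG achieves in $rt$ steps. The gap enters once, as a prefactor.

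## 4 Lower bounds for all matrix-vector algorithms

In this section $\Lambda$ is simple and $\kappa=\kappa(\Lambda)$. For an algorithm with $q\ge1$ products and $r$ right-hand sides, put

$$d=2q+2r,\qquad\Gamma=\lceil\log_2(2d+2)\rceil .$$

### 4.1 From an algorithm to a family of polynomials

A solver can be used to certify that a matrix is nonsingular. We average this test over rotations and study its dependence on the spectrum. The generating function used below is classical in the theory of zonal polynomials [22].

**Lemma 5** *Suppose that $d\le n$ and that an algorithm with $q$ products solves $r$ systems on $\Lambda$ to accuracy $\varepsilon>0$ with probability $\alpha>0$. Put $\eta=4(2\sqrt n\,\varepsilon)^r/\alpha$. There is a real polynomial $P(\mu;x)$ in $\mu\in\mathbb R^n$ and $x$, of degree at most $d$ in $x$, such that:*

*(a) $P(\Lambda;0)=1$;*

*(b) $|P(\mu;\mu_i)|\le\eta$ whenever $\mu\in[0,\lambda_n]^n$ and $\mu_i=\mu_j$ for some $j\ne i$;*

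*(c) $\dfrac{\partial}{\partial\mu_i}\big[P(\mu;\mu_i)\big]=\dfrac12\,\partial_xP(\mu;x)\big|_{x=\mu_i}$ for every $i$.*

*Proof* *Step 1: a test.* Given $X\in\mathbb R^{n\times n}$, compute $b_j=Xe_j$ for $j\le r$. Run the algorithm on $A=XX^\top$, and compute the vectors $X^\top\hat x_j$. Output

$$\prod_{j\le r}\phi_0\big(\|X^\top\hat x_j-e_j\|_2\big),$$

where $\phi_0$ is continuous, takes values in $[0,1]$, equals one on $[0,\varepsilon]$, and vanishes on $[2\varepsilon,\infty)$. The test makes $d$ queries

$$y_l=X^{(l)}v_l(y_1,\dots,y_{l-1}),$$

where each $X^{(l)}$ is $X$ or $X^\top$ in a fixed pattern. Its output is a continuous function $\phi(y)$ of the answers.

Let $X_\mu=U\Sigma V^\top$, where $\Sigma=\operatorname{diag}(\sqrt{\mu_i})$ and $U,V$ are independent Haar orthogonal matrices. For $\mu=\Lambda$, we have $\|x_j\|_A=1$ and $\|\hat x_j-x_j\|_A=\|X^\top\hat x_j-e_j\|_2$. The expected output is therefore at least $\alpha$. Fix the algorithm's random choices so that this remains true.

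By the theorems of Lusin and Tietze, each $v_l$ can be replaced by a bounded continuous map that agrees with it except with probability $\alpha/(4d)$ under $X_\Lambda$. The output becomes a continuous function $f(X)\in[0,1]$ with $\mathbb Ef(X_\Lambda)\ge3\alpha/4$.

If $\mu_i=0$, the vector $Ve_i$ is orthogonal to the last $r$ answers, whatever the queries are. Thus $f(X_\mu)=0$ unless the first $r$ coordinates of $Ve_i$ all have modulus less than $2\varepsilon$. Since $r\le n-2$, their joint density is at most $(n/2\pi)^{r/2}$. Hence

$$0\le\mathbb Ef(X_\mu)\le(2\sqrt n\,\varepsilon)^r\quad\text{if some }\mu_i=0. \tag{11}$$

*Step 2: removing adaptivity.* Perturb each answer by independent noise with a continuous, compactly supported density $\psi$. The expected output becomes

$$\int\phi(y)\prod_{l=1}^d\psi\big(y_l-X^{(l)}v_l(y_1,\dots,y_{l-1})\big)\,dy .$$

As the support of $\psi$ shrinks to the origin, this converges to $f$ uniformly on the ball $\|X\|_2\le\sqrt{\lambda_n}$. The integrand is continuous and has bounded support in $y$, so its Riemann sums also converge uniformly on this ball.

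Each term of a Riemann sum is a continuous function of $d$ products of $X$ or $X^\top$ with *fixed* vectors. Approximate it by a polynomial in these products, and write that polynomial as a combination of powers of linear forms. We obtain a finite sum

$$\tilde f(X)=\sum_lc_l\,(\operatorname{tr}Y_l^\top X)^{m_l},\qquad\operatorname{rank}Y_l\le d,$$

within $\min\{\alpha/4,(2\sqrt n\,\varepsilon)^r\}$ of $f$ on the ball. Put $F(\mu)=\mathbb E\tilde f(X_\mu)$. Then $F(\Lambda)\ge\alpha/2$. By (11), $|F(\mu)|\le\eta F(\Lambda)$ whenever $\mu\in[0,\lambda_n]^n$ has a zero coordinate.

*Step 3: dependence on the spectrum.* By the invariance of $U$ and $V$, each $Y_l$ may be replaced by a matrix supported in the leading $d\times d$ block. Thus $F(\mu)=\mathbb E\,G(Q_1^\top\Sigma Q_2)$, where $G$ is a polynomial on $\mathbb R^{d\times d}$, and $Q_1,Q_2$ are independent uniformly distributed $n\times d$ matrices with orthonormal columns.

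Standard Gaussian $n\times d$ matrices have polar decompositions $Z_a=Q_aH_a$, with $H_a$ positive definite and independent of $Q_a$. The map $B\mapsto H_1BH_2$ is positive definite on $\mathbb R^{d\times d}$. So are its symmetric tensor powers and their expectations. Consequently the map that sends a polynomial $\tilde G$ to $B\mapsto\mathbb E\,\tilde G(H_1BH_2)$ is bijective in each degree. Hence $F(\mu)=\mathbb E\,\tilde G(Z_1^\top\Sigma Z_2)$ for some polynomial $\tilde G$.

For small $B\in\mathbb R^{d\times d}$, independence of the rows gives

$$\mathbb E\exp\operatorname{tr}(B^\top Z_1^\top\Sigma Z_2)=\prod_{i=1}^np_B(\mu_i)^{-1/2},\qquad p_B(x)=\det(I-xB^\top B).$$

Let $\mathcal L$ be the functional that applies $\tilde G(\partial/\partial B)$ at $B=0$. Then $F(\mu)=\mathcal L\big[\prod_ip_B(\mu_i)^{-1/2}\big]$. Define

$$P(\mu;x)=\frac1{F(\Lambda)}\,\mathcal L\Big[p_B(x)\prod_{i=1}^np_B(\mu_i)^{-1/2}\Big].$$

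This is a polynomial of degree at most $d$ in $x$, and (a) holds because $p_B(0)=1$. If $x=\mu_i=\mu_j$, three factors cancel. The result is $F(\mu')/F(\Lambda)$, where $\mu'$ is $\mu$ with coordinates $i,j$ set to zero. This proves (b). Finally, (c) follows by differentiating the factor $p_B(\mu_i)^{1/2}$. □

If all eigenvalues were double, (a) and (b) would already give a polynomial admissible in (2). For simple eigenvalues, we use (c) to move one eigenvalue until it meets a neighbor. This requires control of derivatives throughout the family.

### 4.2 A common envelope

**Lemma 6** *Let $\mathcal F\subset\mathcal P_d$ be compact and contain a nonzero constant. Put $E(x)=\max_{p\in\mathcal F}|p(x)|$. There is a complex polynomial $\omega$ of degree at most $d$, with $\omega(0)>0$ and all zeros in the open upper half-plane, such that $E\le|\omega|\le\Gamma E$ on $\mathbb R$.*

*Proof* It suffices to find a polynomial in $\mathcal P_{2d}$ lying between $E^2$ and $\Gamma^2E^2$, and to factor it as $|\omega|^2$. The constraints at any $2d+1$ points define a compact set. By Helly's theorem, it is therefore enough to satisfy the constraints at any $2d+2$ points $z_1<\dots<z_{2d+2}$.

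Put $w_j=\prod_{l\ne j}|z_j-z_l|^{-1}$. Values $v_j$ come from a polynomial in $\mathcal P_{2d}$ exactly when $\sum_j(-1)^jw_jv_j=0$. Admissible values thus exist if each of the sums

$$\sum_{j\text{ odd}}w_jE(z_j)^2,\qquad\sum_{l\text{ even}}w_lE(z_l)^2$$

is at most $\Gamma^2$ times the other.

For $p\in\mathcal P_d$, the relation applied to $p^2$ shows that the interpolation matrix $O$ that maps $(\sqrt{w_l}\,p(z_l))_{l\text{ even}}$ to $(\sqrt{w_j}\,p(z_j))_{j\text{ odd}}$ is orthogonal. By Lagrange's formula, its entrywise modulus $|O|$ equals $(O_{jl}\operatorname{sign}(j-l))$, up to signs of rows and columns.

We bound this matrix by the dyadic argument for triangular truncation [23]. Sort the entries by the highest binary digit in which $j-1$ and $l-1$ differ. Each of the $\Gamma$ classes consists of blocks with disjoint row sets and disjoint column sets. Each block is a submatrix of $O$, up to sign. Hence $\||O|\|_2\le\Gamma$. Since

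$$\sqrt{w_j}\,E(z_j)\le\sum_l|O_{jl}|\sqrt{w_l}\,E(z_l),$$

one inequality follows. The other follows from $O^\top$. □

Write $\omega=\rho e^{i\varphi}$ on $\mathbb R$, with $\rho>0$ and $\varphi(0)=0$, and denote the zeros by $\zeta_l$. The increase of $\varphi$ over an interval is the sum of the angles that the interval subtends at the $\zeta_l$. Part (a) below is a Bernstein inequality for rational functions [24].

**Lemma 7** *(a) If $p$ is a real polynomial with $|p|\le\rho$ on $\mathbb R$, then $|(p/\rho)'|\le2\varphi'$.*

*(b) If $a\le x\le b$ and $\varphi(b)-\varphi(a)\le1$, then $\rho(x)\ge\frac12\min\{\rho(a),\rho(b)\}$.*

*Proof* (a) The function $f=p/\omega$ is bounded by one in the closed lower half-plane. For $|c|<1$, the polynomial $\omega-cp$ has no zeros there. Hence the imaginary part of its logarithmic derivative, which is $\varphi'-\operatorname{Im}\big(cf'/(1-cf)\big)$, is nonnegative on $\mathbb R$. At a fixed point, $c/(1-cf)$ takes every value of modulus less than $1/2$. Thus $|f'|\le2\varphi'$. Also $|(p/\rho)'|\le|f'|$, because $f=(p/\rho)e^{-i\varphi}$.

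(b) Write $x=\theta a+(1-\theta)b$, and let $\alpha_l$ be the angle subtended by $[a,b]$ at $\zeta_l$. Projection onto the bisector of this angle and the arithmetic-geometric mean inequality give

$$|x-\zeta_l|\ge\cos(\alpha_l/2)\,|a-\zeta_l|^\theta|b-\zeta_l|^{1-\theta}.$$

Multiply over $l$ and use $\prod_l\cos(\alpha_l/2)\ge\cos(\sum_l\alpha_l/2)\ge1/2$. □

### 4.3 From the family to one residual polynomial

**Proposition 8** *Let $P$ satisfy (a)–(c) of Lemma 5, with $0<12\Gamma\eta\le1$. Then*

$$\mathcal E_{85\Gamma d}(\Lambda)\le\kappa^3(12\Gamma\eta)^{78\Gamma}.$$

*Proof* For even $i<n$, call $[\lambda_{i-1},\lambda_{i+1}]$ a *cell*. Let $\mathcal B$ be the box in which each such coordinate $\mu_i$ ranges over its cell, while every other coordinate equals the corresponding eigenvalue. Apply Lemma 6 to the constant $\eta$ together with the polynomials $P(\mu;\cdot)$, $\mu\in\mathcal B$. Then $\rho(0)\ge1$. Put $\Delta=1/(8\Gamma)$.

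*Step 1: a cell on which $\varphi$ increases by at most $\Delta$ has an endpoint $c$ with $\rho(c)\le3\Gamma\eta$.*

Let the cell be $[a,b]$, with moving coordinate $\mu_i$. If $E(a)=\eta$, take $c=a$. Otherwise choose $\mu\in\mathcal B$ with $|P(\mu;a)|=E(a)\ge\rho(a)/\Gamma$. By Lemma 7(a),

$$|P(\mu;\mu_i)|\ge(1/\Gamma-2\Delta)\,\rho(\mu_i).$$

Choose a point where $\rho$ is largest on the cell, and let $c$ be the endpoint on the opposite side of $\mu_i$ from that point. By Lemma 7(b), $\rho\le2\rho(\mu_i)$ between $\mu_i$ and $c$.

Let $\mu^y$ be $\mu$ with coordinate $i$ replaced by $y$, and put $u(y)=P(\mu^y;y)$. Property (c) gives

$$\big(u\rho^{-1/2}\big)'(y)=\tfrac12\rho(y)^{1/2}\,\partial_x\frac{P(\mu^y;x)}{\rho(x)}\bigg|_{x=y}.$$

By Lemma 7(a), this has modulus at most $\rho^{1/2}\varphi'$. Property (b) gives $|u(c)|\le\eta$. Integrating from $c$ to $\mu_i$, we obtain

$$\big(1/\Gamma-(2+\sqrt2)\Delta\big)\,\rho(\mu_i)^{1/2}\le\eta\,\rho(c)^{-1/2}.$$

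Thus $\sqrt{\rho(c)\rho(\mu_i)}\le2\Gamma\eta$. The claim follows from $\rho(c)\le2\rho(\mu_i)$.

*Step 2: the exceptional eigenvalues.* Call an eigenvalue *good* if $\rho\le6\Gamma\eta$ there. List the others as $y_1<y_2<\cdots$. We claim that

$$\varphi(y_j)-\varphi(y_{j-3})>\Delta,\qquad j\ge4. \tag{12}$$

The interval $[y_{j-3},y_j]$ contains a cell. If (12) failed, Step 1 would give a point of this interval with $\rho\le3\Gamma\eta$. But Lemma 7(b) gives $\rho>3\Gamma\eta$ throughout it.

Put $J=26\Gamma$, so that $J\Delta\ge\pi$, and let $\hat\omega=\omega/\omega(0)$. The real polynomial

$$R=\operatorname{Re}\hat\omega^J=|\hat\omega|^J\cos(J\varphi)$$

has $R(0)=1$. By (12), it has a zero $\xi_j\in(y_{j-3},y_j)$ for each $j\ge4$. For $c=1,2,3$, define

$$R_c(x)=(1-x/y_c)\,R(x)\prod_{\substack{j\ge4\\ j\equiv c\ (\mathrm{mod}\ 3)}}\frac{1-x/y_j}{1-x/\xi_j},$$

omitting the first factor if $y_c$ does not exist. Each $R_c$ is a polynomial of degree at most $Jd+1$, with $R_c(0)=1$. The product $R_1R_2R_3$ vanishes at every $y_j$.

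The zeros and poles in the last product interlace. Its partial fraction expansion is therefore a convex combination of $1$ and the functions $(1-x/\xi_j)^{-1}=1+x/(\xi_j-x)$.

By the law of sines, the angle between $x$ and $\xi_j$ seen from $\zeta_l$ has sine at most $|x-\xi_j|/|x-\zeta_l|$. Since $\cos(J\varphi(\xi_j))=0$, this gives

$$|\cos(J\varphi(x))|=\big|\sin\big(J(\varphi(x)-\varphi(\xi_j))\big)\big|\le J\sum_l\frac{|x-\xi_j|}{|x-\zeta_l|}.$$

Consequently, at each good eigenvalue $x$,

$$|R_c(x)|\le\kappa\,(6\Gamma\eta)^J\Big(1+J\sum_l\frac{x}{|x-\zeta_l|}\Big). \tag{13}$$

*Step 3: damping the last factor.* Order the zeros $\zeta_l$ by increasing modulus, and define

$$Y_p(x)=\prod_{l\ge2^p}(1-x/|\zeta_l|),\qquad Y=\prod_{p=0}^{\Gamma-1}Y_p .$$

Then $Y(0)=1$ and $\deg Y\le\Gamma d$. Fix a good eigenvalue $x$ and put $\varrho_l=\big|1-x/|\zeta_l|\big|$. We have $\prod_l\varrho_l\le|\hat\omega(x)|<1$.

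The indices with $\varrho_l>1$ form an initial segment $l\le l_0$, on which $\varrho_l$ is nonincreasing. Put $H=\prod_{l\le l_0}\varrho_l$ and $H'=\prod_{l>l_0}\varrho_l$. Then $HH'\le1$ and $H'\le\min\{1,\min_l\varrho_l\}$. Moreover, $|Y_p(x)|\le1$ for every $p$.

Take the largest $p$ with $2^p-1\le l_0$. The product $Y_p$ omits at least the larger half of the factors of $H$, so $|Y_p(x)|\le H^{1/2}H'\le(H')^{1/2}$. Hence

$$Y(x)^2\le\min\{1,\min_l\varrho_l\}.$$

If $Y(x)\ne0$, then $x/|x-\zeta_l|\le1+1/\varrho_l$. In all cases, (13) yields

$$|R_c(x)|\,Y(x)^2\le\kappa\,(6\Gamma\eta)^J(1+2Jd)\le\kappa\,(12\Gamma\eta)^J .$$

The polynomial $R_1R_2R_3Y^6$ equals one at zero and has degree at most $84\Gamma d+3\le85\Gamma d$. It is bounded by $\kappa^3(12\Gamma\eta)^{3J}$ on $\Lambda$. □

**Theorem 9** *Let $\Lambda$ be simple. Suppose that an algorithm with $q\ge1$ products solves $r$ systems on $\Lambda$ to accuracy $\varepsilon>0$ with probability $\alpha>0$. Then*

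$$\mathcal E_{85\Gamma d}(\Lambda)\le\kappa^3\Big(\frac{48\,\Gamma\,(2\sqrt n\,\varepsilon)^r}{\alpha}\Big)^{78\Gamma}. \tag{14}$$

*In particular, if $\alpha=1/2$ and $\varepsilon\le(2n\kappa)^{-8}$, then*

$$\mathcal E_{85\Gamma d}(\Lambda)\le\varepsilon^{38\Gamma r}. \tag{15}$$

*Proof* If $d>n$, both left-hand sides vanish. Suppose that $d\le n$. If the bracket in (14) exceeds one, the inequality is trivial. Otherwise it follows from Lemma 5 and Proposition 8.

For (15), note that $n\ge4$ and $\Gamma\le n$. The bracket is at most $(192n^{3/2}\varepsilon)^r\le\varepsilon^{r/2}$, and $\kappa^3\le1/\varepsilon$. □

## 5 Optimal cost for a prescribed spectrum

### 5.1 Several right-hand sides

Block CG with starting block $B$ returns, after $t$ steps, the best energy-norm approximations from $\mathcal K_t(A,B)$. It needs at most $t$ products per column and no knowledge of $\Lambda$.

**Theorem 10** *Let $\Lambda$ be any positive spectrum, and let $\gamma\in(0,1]$, $r\ge1$ and $0<\varepsilon\le\chi^{-8}$. Put $N=N(\Lambda_\gamma,\varepsilon^r)$.*

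*(a) Block CG on $[b_1,\dots,b_r,\Omega]$, where $\Omega$ has $\lceil8(r+2)\log(4n)\rceil$ Gaussian columns, solves $r$ systems on $\Lambda$ to accuracy $\varepsilon$ with probability $1/2$ after $\lceil2N/r\rceil$ steps. It uses at most $C(N+r)\log n$ products.*

*(b) Every algorithm that solves $r$ systems on $\Lambda_\gamma$ to accuracy $\varepsilon$ with probability $1/2$ uses a number $q$ of products satisfying $N\le C(q+r)\log n$.*

*Proof* (a) Take $t=\lceil2N/r\rceil$, so that $\mathcal E_{rt}(\Lambda_\gamma)\le\varepsilon^{2r}$. With $\delta=1/2$, Theorem 4 gives

$$\|(I-\Pi)h(A)\|_A\le3\chi^{3/2}\varepsilon^2\le\varepsilon .$$

Since $h(0)=1$, the vector $x_j-h(A)x_j$ lies in $\mathcal K_t(A,b_j)$. Adding $\Pi h(A)x_j$ gives a vector in the search space whose error is $(I-\Pi)h(A)x_j$.

(b) We may assume $q\ge1$. If $d>n$, then $N\le n<d$. Otherwise $\Gamma\le C\log n$, and (15) applied to $\Lambda_\gamma$ gives $N\le85\Gamma d$. □

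When $\Lambda_\gamma=\Lambda$, this proves (3). For repeated eigenvalues, consider any competitor that succeeds whenever the eigenvalues agree with $\Lambda$ to within a factor $(1+\gamma)^n$. If it uses $q$ products, then block CG uses at most $C(q+r)\log^2n$.

The restriction $\varepsilon\le\chi^{-8}$ can be relaxed to $\varepsilon\le1/4$ at the price of a further factor $CL$ in each bound. Put $k=\lceil8L\rceil$. For (a), solve to accuracy $\varepsilon^k$ and use $N(\Lambda_\gamma,\varepsilon^{kr})\le kN$. For (b), $k$ rounds of iterative refinement use at most $k(q+r)$ products and achieve accuracy $\varepsilon^k$ with probability $2^{-k}$. The bracket in (14) is then no larger than for accuracy $(2\varepsilon)^k\le\min\{\varepsilon,\chi^{-8}\}$ and probability $1/2$, so the same proof applies.

### 5.2 Setup cost versus iteration cost

A *preconditioner of cost $(\sigma,t)$ for $\Lambda$* is a randomized procedure that makes at most $\sigma$ products and then supplies a linear operator $M^{-1}$. One iteration $x\leftarrow x+M^{-1}(b-Ax)$ must use at most $t$ further products. For every $A$ with spectrum $\Lambda$, we require $\|I-M^{-1}A\|_A\le1/2$ with probability at least $1/2$. Storage and arithmetic are unrestricted. For $t\ge1$, define

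$$m_*(t)=\min\big\{m\ge1:\ \mathcal E_m(\Lambda_\gamma)\le2^{-m/t}\big\}.$$

**Theorem 11** *Let $\Lambda$ be any positive spectrum, and let $\gamma\in(0,1]$ and $t\ge1$.*

*(a) With suitable parameters depending on $\Lambda,\gamma,t$, Algorithm 1 is a preconditioner for $\Lambda$ of cost*

$$\big(C(m_*(t)+tL)\log n,\ \ CtL\big).$$

*On the event of success, $M^{-1}$ is SPD and $\kappa(M^{-1}A)\le4/3$.*

*(b) Every preconditioner of cost $(\sigma,t)$ for $\Lambda_\gamma$ satisfies*

$$m_*(14t)\le C(\sigma+tL)\log n .$$

*Consequently, if any method attains the cost $(\sigma,t)$ for $\Lambda_\gamma$, then Algorithm 1 attains the cost $\big(C(\sigma+tL)\log^2n,\ CtL\big)$ for $\Lambda$.*

*Proof* (a) Write $m_*=m_*(t)$. Use depth $t'=\lceil8Lt\rceil$, together with $r=\lceil m_*/t'\rceil$ and $\delta=1/2$. Since $rt'\ge m_*$,

$$\mathcal E_{rt'}(\Lambda_\gamma)\le2^{-\lfloor rt'/m_*\rfloor m_*/t}\le2^{-rt'/(2t)}\le\chi^{-4r}.$$

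Theorem 4 gives $\|(I-\Pi)h(A)\|_A\le3\chi^{-5/2}\le1/2$. By (5), the eigenvalues of $M^{-1}A$ lie in $[3/4,1]$. The setup costs at most $Crt'\log n\le C(m_*+t')\log n$ products, and an iteration costs at most $2t'$.

(b) Run $k=\lceil\sigma/t\rceil+\lceil8L\rceil$ iterations from zero. This solves one system to accuracy $2^{-k}\le\chi^{-8}$ with probability $1/2$, using $q\le2kt$ products. Thus $d\le6kt$.

If $d>n$, then $m_*(14t)\le n<d$. Otherwise apply (15) with $m=85\Gamma d\le510\Gamma kt$ to obtain

$$\mathcal E_m(\Lambda_\gamma)\le2^{-38\Gamma k}\le2^{-m/(14t)}.$$

In both cases $m_*(14t)\le Ckt\log n\le C(\sigma+tL)\log n$. The last assertion follows by applying (a) with $14t$ in place of $t$. □

The polynomial $h$ need not be known in practice. Minimizing the energy-norm error over $\mathcal K_{t'}(A,\Omega)+\mathcal K_{t'}(A,b)$ is at least as accurate as applying $(I-\Pi)h(A)$ to the error, and it uses only $t'$ new products.

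### 5.3 An example without outliers

Let $\lambda_i=i$ and $\gamma=1/n$. Then $\Lambda_\gamma=\Lambda$ and $\chi=2n^3$. By symmetrization, $N(\Lambda,\varepsilon)$ is of the order of the $\varepsilon$-approximate degree of the OR function. This degree is $\Theta\big(\sqrt{n\log(1/\varepsilon)}\big)$ for $2^{-n}\le\varepsilon\le1/3$ [25].

Suppose that $\varepsilon\le\chi^{-8}$ and $r\log_2(1/\varepsilon)\le n$. By Theorem 10, the optimal value of $q+r$ is

$$\sqrt{nr\log(1/\varepsilon)}$$

up to a factor $O(\log n)$. Solving the systems together therefore saves a factor of about $\sqrt r$ over separate CG runs, and no algorithm saves essentially more.

The same degree estimate and submultiplicativity give $m_*(t)+t=\Theta(n/t)$ for $1\le t\le\sqrt n$. By Theorem 11, the optimal trade-off in this range is $(\sigma+t)\,t\approx n$, up to powers of $\log n$.

## 6 Conclusion

For every simple positive spectrum, the convergence curve of unpreconditioned CG determines both the cost of many right-hand sides and the trade-off between building and applying a black-box preconditioner. The bounds are tight up to factors logarithmic in the dimension, the condition number and the inverse relative gap. Within these factors, a polynomial with a randomized low-rank correction is as good as any method based on matrix-vector products.

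Three questions remain. We do not know whether the logarithmic factors can be removed. For exactly repeated eigenvalues, the upper bounds hold, but the matching lower bounds concern the separated spectrum, so an algorithm that exploits exact multiplicities might do better. Finally, the analysis counts only products in exact arithmetic. Rounding errors, storage and orthogonalization may favor explicit filtering of the kind used in [1].

## References

[1] Dong, Z., Jiang, Y., Ng, M., Ciaramella, G., Yin, J.: Chebyshev-filtered randomized low-rank preconditioners for symmetric positive definite linear systems. MOX Report 53/2026, Politecnico di Milano (2026)

[2] Hestenes, M.R., Stiefel, E.: Methods of conjugate gradients for solving linear systems. Journal of Research of the National Bureau of Standards **49**, 409–436 (1952)

[3] Greenbaum, A.: Comparison of splittings used with the conjugate gradient algorithm. Numerische Mathematik **33**, 181–194 (1979)

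[4] Axelsson, O., Lindskog, G.: On the rate of convergence of the preconditioned conjugate gradient method. Numerische Mathematik **48**, 499–523 (1986)

[5] Beckermann, B., Kuijlaars, A.B.J.: Superlinear convergence of conjugate gradients. SIAM Journal on Numerical Analysis **39**, 300–329 (2001)

[6] Frangella, Z., Tropp, J.A., Udell, M.: Randomized Nyström preconditioning. SIAM Journal on Matrix Analysis and Applications **44**, 718–752 (2023)

[7] Golub, G.H., Ruiz, D., Touhami, A.: A hybrid approach combining Chebyshev filter and conjugate gradient for solving linear systems with multiple right-hand sides. SIAM Journal on Matrix Analysis and Applications **29**, 774–795 (2007)

[8] O'Leary, D.P.: The block conjugate gradient algorithm and related methods. Linear Algebra and its Applications **29**, 293–322 (1980)

[9] Chen, T., Huber, C., Lin, E., Zaid, H.: Preconditioning without a preconditioner using randomized block Krylov subspace methods. arXiv:2501.18717 (2025)

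[10] Meyer, R.A., Musco, C., Musco, C.: On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation. In: ACM-SIAM Symposium on Discrete Algorithms (2024)

[11] Chen, T., Epperly, E.N., Meyer, R.A., Musco, C., Rao, A.: Does block size matter in randomized block Krylov low-rank approximation? In: ACM-SIAM Symposium on Discrete Algorithms (2026)

[12] Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B.: The gradient complexity of linear regression. In: Conference on Learning Theory (2020)

[13] Chewi, S., de Dios Pont, J., Li, J., Lu, C., Narayanan, S.: Query lower bounds for log-concave sampling. Journal of the ACM **71**(4), Article 29 (2024)

[14] Dereziński, M., Epperly, E.N., Meyer, R.A.: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026)

[15] Shamir, O.: A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874 (2026)

[16] Chen, C., Epperly, E.N.W., Mahoney, M.W., Meyer, R.A., Urschel, J.: A new angle on matrix-vector complexity. arXiv:2611.31955 (2026)

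[17] Forster, J.: A linear lower bound on the unbounded error probabilistic communication complexity. Journal of Computer and System Sciences **65**, 612–625 (2002)

[18] Beals, R., Buhrman, H., Cleve, R., Mosca, M., de Wolf, R.: Quantum lower bounds by polynomials. Journal of the ACM **48**, 778–797 (2001)

[19] Childs, A.M., Hung, S.-H., Li, T.: Quantum query complexity with matrix-vector products. arXiv:2102.11349 (2021)

[20] Ahlswede, R., Winter, A.: Strong converse for identification via quantum channels. IEEE Transactions on Information Theory **48**, 569–579 (2002)

[21] Tang, J.M., Nabben, R., Vuik, C., Erlangga, Y.A.: Comparison of two-level preconditioners derived from deflation, domain decomposition and multigrid methods. Journal of Scientific Computing **39**, 340–370 (2009)

[22] James, A.T.: Distributions of matrix variates and latent roots derived from normal samples. Annals of Mathematical Statistics **35**, 475–501 (1964)

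[23] Kwapień, S., Pełczyński, A.: The main triangle projection in matrix spaces and its applications. Studia Mathematica **34**, 43–68 (1970)

[24] Borwein, P., Erdélyi, T.: Sharp extensions of Bernstein's inequality to rational spaces. Mathematika **43**, 413–423 (1996)

[25] de Wolf, R.: A note on quantum algorithms and the minimal degree of ε-error polynomials for symmetric functions. Quantum Information and Computation **8**, 943–950 (2008)
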